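\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,braket,hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cDD}{\overline{\mathbb{D}}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\tOr}{\widetilde{\mathcal{O}}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}

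\begin{document}

\title[Quantum Nonlinear Fourier Transform]{Quantum nonlinear Fourier transform on SU(2) with applications to fast-forwarding soliton-free nonlinear Schr\"odinger dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum Fourier transform of length $n$ uses $\polylog(n)$ gates, whereas the fastest known algorithms for the nonlinear Fourier transform (NLFT) on $\mathrm{SU}(2)$ take nearly linear time. We construct quantum circuits for both directions of the NLFT with polylogarithmic dependence on $n$. Given a block encoding, with normalization $M\ge1$, of the linear Fourier series of any sequence, the forward circuit implements its nonlinear Fourier series $(a,b)$ as a unitary at cost $\poly(M,\log(n/\epsilon))$. Given that unitary, the inverse circuit prepares the sequence as a quantum state. Its cost is polynomial in $\log(n/\epsilon)$, $1/\norm{b}_{L^2}$ and a condition number that is bounded when $a^*$ is outer and bounded below. A classical algorithm can need nearly $n$ queries to draw one sample from this state. As an application, we prepare solutions of the focusing cubic Schr\"odinger equation on the line from a block encoding of the Fourier transform of the initial data. For soliton-free data of unit mass with a fixed spectral margin, $H^1$ bound and normalization, and at fixed accuracy, the cost is polylogarithmic in both the evolution time $t$ and the spatial extent. In the same model, one soliton already forces $\Omega(t)$ queries.
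\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A discrete Fourier transform of length $n$ costs $\Or(n^2)$ operations from its definition, $\Or(n\log n)$ operations with the FFT, and $\Or(\log^2n)$ gates when the data are amplitudes of a quantum state. The nonlinear Fourier transform (NLFT) \cite{TT12,Tsa05} has so far reached the second of these stages. On $\mathrm{SU}(2)$, it replaces the linear Fourier series $G(z)=\sum_{k=0}^{n-1}\gamma_kz^k$ of a sequence $\bga\in\CC^n$ by the ordered product
\begin{equation}\label{eq:nlft}
U(z)=\begin{pmatrix}a(z)&b(z)\\-b^*(z)&a^*(z)\end{pmatrix}
:=\prod_{k=0}^{n-1}\frac{1}{\sqrt{1+|\gamma_k|^2}}
\begin{pmatrix}1&\gamma_kz^k\\-\overline{\gamma_k}z^{-k}&1\end{pmatrix},
\end{equation}
which is unitary for $z$ on the unit circle $\TT$. Inverting this map amounts to finding phase factors in quantum signal processing (QSP) \cite{AMT24,ALMTW24}. Its continuous version is the scattering transform that linearizes the focusing nonlinear Schr\"odinger (NLS) equation \cite{ZS72}.

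The forward transform can be computed in $\Or(n\log^2n)$ operations \cite{NY24}. Ni, Sarkar, Ying and Lin \cite{NSYL25} achieved the same cost for the inverse, and proved numerical stability when $a^*$ has no zeros in the closed unit disk. We ask whether the NLFT also has a third stage.

\begin{problem}[Quantum NLFT]\label{prob:main}
Using a number of gates and queries that is polylogarithmic in $n$, implement $U(z)$ from an oracle for $G(z)$, and prepare the state $\bga/\norm{\bga}$ from an oracle for $U(z)$.
\end{problem}

A solution makes it possible to run the whole inverse scattering method coherently: transform the initial data, multiply by a phase, and transform back. The length of the evolution then enters only through the phase and the size of the registers.

The direct approaches do not solve \cref{prob:main}. The product \eqref{eq:nlft} has $n$ noncommuting factors. General time-dependent Hamiltonian simulation \cite{BCSWW20} reduces the cost to about $\norm{\bga}_1$, but this can be of order $\sqrt n$ even when $|G|\le1$. In the other direction, each $\gamma_k$ is determined by its own linear system \cite{ALMTW24}. Solving these systems in uniform superposition produces $\bga$ with amplitude only about $\norm{\bga}/\sqrt n$.

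\subsection{Contribution}

All oracles below are block encodings of diagonal operators, as defined in \cref{ssec:encodings}. We prove the following.

\begin{enumerate}
\item[(i)] (Quantum NLFT). If $|G|\le M$ on $\TT$, where $M\ge1$, then $U$ can be implemented with $\tOr(M^7\log^8n)$ queries to $G/M$ (\cref{thm:forward}). No smallness or outerness is assumed. The main step is a conditioning estimate for the transfer recursion between discrete Sobolev spaces of orders $\pm\frac12$, which is polynomial in $M$ and $\log n$ (\cref{lem:apriori}).

\item[(ii)] (Quantum inverse NLFT). If $|a^*|\ge\sigma$ on the closed unit disk and $\norm{b}_{L^2}\ge\beta$, then $\bga/\norm{\bga}$ can be prepared with $\tOr(\beta^{-1}\sigma^{-3}\log n)$ queries to $U$ (\cref{thm:inverse}). If $|b|\le1-\eta$, an oracle for $b$ alone suffices, at a cost polynomial in $\eta^{-1}$. This gives the QSP phase factors in amplitude form (\cref{cor:qsp}).

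\item[(iii)] (Fast-forwarding the NLS equation). Let $u_0$ have unit mass, with $|\hat u_0|\le M$, $\norm{u_0'}_{L^2}\le\Lambda$ and $\norm{xu_0}_{L^2}\le R$, and let it be soliton-free with margin $\sigma$. Then the solution at time $t$ can be prepared as a state, to accuracy $\epsilon$ in $L^2(\RR)$, at cost $M^7\sigma^{-4}\sqrt{\Lambda/\epsilon}$ times a polylogarithmic factor (\cref{thm:nls}). The time $t$ and the extent $R$ appear only in that factor.

\item[(iv)] (Lower bounds). There are inputs on which (ii) costs $\polylog(n)$, while a classical algorithm that reads $r$-bit values of $U$, with $r$ polylogarithmic in $n$, needs $\Omega(n/(r\log n))$ queries to sample from $|\gamma_k|^2/\norm{\bga}^2$ (\cref{thm:classical}). If solitons are allowed in (iii), then $\Omega(t)$ queries to the block encoding are necessary (\cref{thm:soliton}).
\end{enumerate}

As with the quantum Fourier transform, the outputs are unitaries and states, not lists of numbers (\cref{tab:compare}). We have not optimized the exponents. The classical lower bound concerns the inverse transform only, and it already holds for inputs that are close to the linear regime.

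\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Direction & Algorithm & Output & Dependence on $n$\\
\hline
Forward & Divide and conquer \cite{NY24} & coefficients of $U$ & $\Or(n\log^2n)$\\
Forward & Product circuit \cite{ZMZY26,TPJ26} & unitary $U$ & $\tOr(n)$\\
Forward & \cref{thm:forward} & unitary $U$ & $\polylog(n)$\\
\hline
Inverse & Layer stripping \cite{Tsa05} & list $\bga$ & $\Or(n^2)$\\
Inverse & Inverse nonlinear FFT \cite{NSYL25} & list $\bga$ & $\Or(n\log^2n)$\\
Inverse & \cref{thm:inverse} & state $\bga/\norm{\bga}$ & $\polylog(n)$\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Operation or gate counts with $M,\sigma,\beta,\epsilon$ fixed. The earlier algorithms read explicit coefficients, while ours use oracles on $\TT$.}
\label{tab:compare}
\end{table}

\subsection{Related works}

The inverse algorithm rests on an identity from \cite{NSYL25}, which expresses $\bga$ through the triangular factor of a matrix with displacement structure (\cref{lem:nsyl}). There it is a tool for rounding error analysis, and the resulting bounds were recently sharpened in \cite{NY26}. We apply the inverse of this factor to a quantum state without computing its entries. To do so we label a basis vector coherently and then erase the vector, a pattern that goes back to Kitaev's construction of the quantum Fourier transform \cite{Kit95}.

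The closest quantum work is that of Zhu, Meng, Zhang and Yang \cite{ZMZY26}, who proposed to solve the NLS equation by a quantum version of inverse scattering. It was extended to other integrable equations in \cite{TPJ26,KdV26}. The scattering circuits of \cite{ZMZY26,TPJ26} use a group of gates for each spatial cell, and in \cite{TPJ26} the reconstruction systems are assembled classically. Their cost is therefore at least linear in the number of cells. Classical numerical steepest descent can evaluate solutions at arbitrarily large times for fixed, sufficiently regular initial data \cite{TO13}. It does not give a cost that is polylogarithmic in the size of those data.

Most quantum algorithms for nonlinear dynamics use Carleman linearization \cite{Liu21}. The available guarantees, including the extensions to conservative and nonresonant systems in \cite{Jen25}, require the nonlinearity to be small relative to a spectral quantity of the linear part. Fast-forwarding for weakly nonlinear equations is studied in \cite{LA26}. \cref{thm:nls} is specific to an integrable equation, but it needs neither dissipation nor a convergent expansion in the nonlinearity.

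The forward algorithm writes a time evolution as one linear system, as in \cite{Ber14}, and encodes the preconditioned matrix directly, as in \cite{DP24}. Placing the Zakharov--Shabat potential between two half-order antiderivatives is familiar from low regularity conservation laws \cite{KVZ18}, where the resulting operator is made small. Here it may be large, and unitarity takes the place of smallness. The classical lower bound adapts the argument for Fourier sampling in \cite{AC17}.

\subsection{Outline}

\cref{sec:prelim} collects facts on the NLFT and on block encodings. \cref{sec:forward,sec:inverse} construct the forward and inverse circuits. \cref{sec:nls} treats the NLS equation, and \cref{sec:lower} proves the lower bounds. \cref{sec:helper} contains a helper lemma on approximate encodings.

\subsection{Notation}

Throughout, $n=2^\ell\ge2$, and $N\ge2n$ is a power of two. We write $\TT_N$ for the $N$-th roots of unity and $\cDD$ for the closed unit disk. For a Laurent polynomial, $a^*(z):=\overline{a(1/\overline z)}$. For a matrix, $B^*$ is the adjoint and $B^+$ the pseudoinverse. An unadorned $\norm{\cdot}$ is the Euclidean or operator norm, and $\TT$ carries normalized arc length. The constants in $\lesssim$, $\asymp$ and $\Or$ are absolute. The notation $\tOr$ hides powers of $\log(1/\epsilon)$ and of the logarithm of its argument. We always take $0<\epsilon\le\frac12$.

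\section{Nonlinear Fourier transform and block encodings}
\label{sec:prelim}

\subsection{NLFT}

For $z\in\TT$, write the $k$-th factor in \eqref{eq:nlft} as
\[
\Theta_k=\frac{I+A_k}{\sqrt{1+|\gamma_k|^2}}=I+A_k+E_k,\qquad
A_k:=\gamma_kz^kJ-\overline{\gamma_kz^k}J^*,\qquad J:=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
The matrix $A_k$ is skew-Hermitian with eigenvalues $\pm i|\gamma_k|$. Hence $\Theta_k$ is unitary, and
\begin{equation}\label{eq:E}
\norm{E_k}\le\tfrac12|\gamma_k|^2,\qquad\norm{\Theta_k-I}\le|\gamma_k|.
\end{equation}
The entries $a^*$ and $b$ are polynomials of degree less than $n$, and $a^*(0)=\prod_k(1+|\gamma_k|^2)^{-1/2}$. Conversely, any two such polynomials with $|a^*|^2+|b|^2=1$ on $\TT$ and $a^*(0)>0$ come from exactly one $\bga\in\CC^n$ \cite{Tsa05}.

For $f$ holomorphic near $0$, let $T(f)$ be the $n\times n$ lower triangular Toeplitz matrix of its Taylor coefficients. Let $\bb$ be the coefficient vector of $b$, and set
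\[
K:=T(a^*)T(a^*)^*+T(b)T(b)^*=LDL^*,
\]
where $L$ is unit lower triangular and $D$ is positive diagonal.

\begin{lemma}[{\cite[Lemma 5.2]{NSYL25}}]\label{lem:nsyl}
For every $\bga\in\CC^n$ we have $L^{-1}\bb=a^*(0)\bga$.
\end{lemma}

The cited lemma is formulated for $\gamma_0\gamma_{n-1}\ne0$, and the other cases follow by continuity.

We call $(a,b)$ \emph{$\sigma$-conditioned} if $K\succeq\sigma^2I$. This holds if $|a^*|\ge\sigma$ on $\cDD$, because then $T(a^*)^{-1}=T(1/a^*)$ has norm at most $1/\sigma$. In particular, it holds with $\sigma=\sqrt\eta$ under the hypothesis of \cite{NSYL25} that $a^*$ is outer and $|b|\le1-\eta$ on $\TT$.

\subsection{Block encodings}
\label{ssec:encodings}

A unitary $O$ with at least one ancilla qubit is an \emph{$\alpha$-encoding} of a matrix $B$ if $(\bra0\otimes I)O(\ket0\otimes I)=B/\alpha$. It has \emph{error} $\tau$ if the two sides differ by at most $\tau$ in norm. We always require $\norm B\le\alpha$, and we pad vectors and rectangular matrices with zeros. An \emph{$\alpha$-oracle} for a scalar or matrix function $F$ on $\TT_N$ is an $\alpha$-encoding of $\sum_{z\in\TT_N}\ket z\!\bra z\otimes F(z)$. A query is a call to the oracle or its inverse, possibly controlled. Any reversible circuit that evaluates $F$ gives such an oracle.

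Circuits consist of queries and arbitrary two-qubit gates. Quantum Fourier transforms, and diagonal contractions with efficiently computable entries, have $1$-encodings of polylogarithmic size. We also use the following forms of quantum singular value transformation.

\begin{lemma}[{\cite[Sections 3--5]{GSLW19}}]\label{lem:qsvt}
Encodings of two matrices give encodings of their adjoints, product and sum, with one call to each. The normalizations multiply for the product and add for the sum. Moreover, let $O$ be an $\alpha$-encoding of $B$.
\begin{enumerate}
\item[(a)] If $B$ is Hermitian and $f$ is a polynomial of degree $d$ with $|f|\le1$ on $[-\alpha,\alpha]$, then $\Or(d)$ calls to $O$ give an $\Or(1)$-encoding of $f(B)$.
\item[(b)] If the nonzero singular values of $B$ are at least $1/\kappa$, then $\Or(\alpha\kappa\log(\alpha\kappa/\tau))$ calls give each of the following with error $\tau\le\frac12$: an $\Or(\kappa)$-encoding of $B^+$; a $1$-encoding of $2\Pi-I$, where $\Pi$ projects onto the range of $B$; and a $1$-encoding of the partial isometry in the polar decomposition of $B$.
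\end{enumerate}
The number of additional gates per call is linear in the number of qubits of $O$.
\end{lemma}

For a vector $B$, the last operation in (b) is amplitude amplification and prepares $B/\norm B$.

\smallskip\noindent\textit{Errors.}
An encoding with error $\tau$ is within $\Or(\sqrt\tau)$ of an exact one (\cref{lem:round}). Using it in a circuit with $q$ calls therefore changes the result by $\Or(q\sqrt\tau)$. Our constructions have a bounded number of nested layers, so every internal error may be taken to be a fixed power of $\epsilon$ divided by the total number of calls. With this choice understood, we analyze each layer as if the layers below it were exact.

\section{Quantum algorithm for the forward NLFT}
\label{sec:forward}

\begin{theorem}[Quantum NLFT]\label{thm:forward}
Let $\bga\in\CC^n$ satisfy $|G|\le M$ on $\TT$, where $M\ge1$. From an $M$-oracle for $G$ on $\TT_N$, one can build a $1$-oracle for $U$ on $\TT_N$ with error $\epsilon$ using
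\[
\Or\big(M^7\ell^8\log^3(M\ell/\epsilon)\big)
\]
queries and $\polylog(MN/\epsilon)$ gates per query.
\end{theorem}

\subsection{The NLFT as a linear system}

After doubling $n$ we may assume $\gamma_{n-1}=0$, and $n$ still divides $N$. Fix $z\in\TT$. On sequences $\psi:\ZZ_n\to\CC^2$, define
\[
(\cL\psi)_k:=\psi_k-\Theta_k\psi_{k+1}\quad(0\le k\le n-2),\qquad(\cL\psi)_{n-1}:=\psi_{n-1}.
\]
By back substitution, the $(0,n-1)$ block of $\cL^{-1}$ is $U(z)$. Let $(S\psi)_k=\psi_{k+1}$ be the cyclic shift, and let $P$ project onto the site $n-1$. With $A$ and $E$ the block diagonal matrices formed from $A_k$ and $E_k$, we have
\begin{equation}\label{eq:Lsplit}
\cL=I-S-(A+E-P)S.
\end{equation}

The condition number of $\cL$ is of order $n$, so we precondition it. Let $\omega=e^{2\pi i/n}$ and $\hat\psi(\xi):=\frac1n\sum_k\psi_k\omega^{-k\xi}$ for $-n/2<\xi\le n/2$. Let $w(\xi)$ be the largest power of two not exceeding $\max\{1,|\xi|\}$, so that
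\[
\lambda:=\sum_\xi w(\xi)^{-1}\lesssim\ell.
\]
The partial sums of $w^{-1}$ are explicit, so the state with amplitudes $(\lambda w(\xi))^{-1/2}$ can be prepared efficiently \cite{GR02}. Let $W$ be the Fourier multiplier with symbol $\sqrt{n/w(\xi)}$, and put $\cB:=W\cL W$. Then
\begin{equation}\label{eq:UfromB}
U(z)=\big(\bra0W\otimes I_2\big)\,\cB^{-1}\,\big(W\ket{n-1}\otimes I_2\big).
\end{equation}
The theorem follows from two lemmas, which are proved in the next two subsections.

\begin{lemma}[Encoding]\label{lem:encode}
The function $z\mapsto\cB$ on $\TT_N$ has an $\Or(M^2\ell)$-oracle with error $\tau$ that uses $\Or(M\log(M/\tau))$ queries to $G$.
\end{lemma}

\begin{lemma}[Conditioning]\label{lem:apriori}
For every $z\in\TT$ we have $\norm{\cB^{-1}}\lesssim M^2\ell^3$.
\end{lemma}

\begin{proof}[Proof of \cref{thm:forward}]
We apply \cref{lem:qsvt}(b) to the direct sum of the matrices $\cB$ over $z\in\TT_N$. This gives an $\Or(M^2\ell^3)$-oracle for $\cB^{-1}$ with $\tOr(M^4\ell^4)$ calls to the oracle of \cref{lem:encode}. In the orthonormal Fourier basis, $W\ket k$ has coordinates $\omega^{-k\xi}w(\xi)^{-1/2}$, so it has a $\sqrt\lambda$-encoding. Thus \eqref{eq:UfromB} gives an $\Or(M^2\ell^4)$-oracle for $U$. Since $U$ is its own polar factor, $\tOr(M^2\ell^4)$ calls to this oracle give a $1$-oracle. Each of the three layers contributes one factor $\Or(\log(M\ell/\epsilon))$, and $M\cdot M^4\ell^4\cdot M^2\ell^4=M^7\ell^8$.
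\end{proof}

\subsection{Encoding the preconditioned matrix}

Since $\norm W=\sqrt n$, we cannot multiply separate encodings of $W$ and $\cL$.

\begin{proof}[Proof of \cref{lem:encode}]
We work in the orthonormal Fourier basis and treat the terms of \eqref{eq:Lsplit} one at a time. The shift $S$ is unitary and commutes with $W$. The matrix $W(I-S)W$ is diagonal, with entries $n(1-\omega^\xi)/w(\xi)$ of modulus at most $4\pi$. The matrix $WPW$ has a $\lambda$-encoding, built from that of $W\ket{n-1}$.

Let $\Gamma:=\diag(\gamma_kz^k)$, $v_0(\xi):=n^{-1/2}$ and $v_1(\xi):=w(\xi)^{-1/2}$. For $i,j\in\{0,1\}$, the $(\xi,\xi')$ entry of $W^i\Gamma W^j$ is
\[
v_i(\xi)\,G(z\omega^{\xi'-\xi})\,v_j(\xi').
\]
On input $\ket z\ket{\xi'}$, prepare $v_i/\norm{v_i}$ in an ancilla register $\ket\xi$ and query $G$ at $z\omega^{\xi'-\xi}\in\TT_N$. Then swap the two frequency registers and undo the preparation of $v_j/\norm{v_j}$ on the ancilla. This is an $M\lambda^{(i+j)/2}$-encoding of $W^i\Gamma W^j$ with one query. As $A=\Gamma\otimes J-\Gamma^*\otimes J^*$, we obtain $2M\lambda^{(i+j)/2}$-encodings of $W^iAW^j$.

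It remains to treat $E$. The matrix $H:=-iA$ is Hermitian, and
\[
E=(I+iH)\big((I+H^2)^{-1/2}-I\big)=Hg(H)H,\qquad
g(y):=-\frac{1+iy}{\sqrt{1+y^2}\,\big(1+\sqrt{1+y^2}\big)}.
\]
The function $g$ is holomorphic and bounded in the strip $|\operatorname{Im}y|\le\frac12$. Its Chebyshev series on $[-2M,2M]$ therefore reaches accuracy $\tau$ at degree $\Or(M\log(M/\tau))$. \cref{lem:qsvt}(a) gives an $\Or(1)$-encoding of $g(H)$, and hence an $\Or(M^2\lambda)$-encoding of $WEW=(WH)g(H)(HW)$. Adding the four terms proves the lemma.
\end{proof}

\subsection{Proof of the conditioning estimate}

The norm of $WAW$ need not be small, so a Neumann series is not available. We combine two estimates instead. Unitarity controls the supremum norm of a solution, and the supremum norm controls its $H^{1/2}$ norm.

Define
\[
\norm\psi_+^2:=\sum_\xi w(\xi)|\hat\psi(\xi)|^2,\qquad
\norm f_-^2:=\sum_\xi\frac{|n\hat f(\xi)|^2}{w(\xi)},\qquad
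[\psi]^2:=\sum_{m=1}^{n/2}\frac1{m^2}\sum_{k\in\ZZ_n}|\psi_{k+m}-\psi_k|^2.
\]
By Parseval's identity, $\norm\psi_+=\norm{W^{-1}\psi}$ and $\norm f_-=\norm{Wf}$. In particular, $|\sum_k\langle\psi_k,f_k\rangle|\le\norm\psi_+\norm f_-$.

The weight of $|\hat\psi(\xi)|^2$ in $[\psi]^2$ is $4n\sum_{m\le n/2}m^{-2}\sin^2(\pi m\xi/n)$. For $\xi\ne0$, splitting this sum at $m=n/(2|\xi|)$ shows that it is comparable to $|\xi|$. Together with the product rule for differences, this gives
\begin{equation}\label{eq:tame}
\norm\psi_+\asymp[\psi]+|\hat\psi(0)|,\qquad
[\chi\psi]\le\norm\chi_\infty[\psi]+[\chi]\norm\psi_\infty.
\end{equation}
The second inequality also holds for pointwise inner products. The hypothesis on $G$ enters through $\norm{\bga}\le M$ and through the following bound for scalar sequences $F$:
\begin{equation}\label{eq:pair}
\Big|\sum_k\gamma_kz^kF_k\Big|=\Big|\sum_\xi\hat F(\xi)G(z\omega^\xi)\Big|\le M\sqrt\lambda\,\norm F_+.
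\end{equation}

\begin{proof}[Proof of \cref{lem:apriori}]
Let $\cL\psi=f$, and write $\mu:=\norm\psi_\infty$, $s:=\norm\psi_++\mu$ and $\phi:=\norm f_-$. Since $\cB(W^{-1}\psi)=Wf$, it suffices to show that $s\lesssim M^2\ell^3\phi$.

We first bound $\mu$. Unitarity gives $|\psi_k-f_k|=|\psi_{k+1}|$ for $k\le n-2$, and so
\[
|\psi_k|^2\le|\psi_{k+1}|^2+2\operatorname{Re}\langle\psi_k,f_k\rangle.
\]
Summing, and using $\psi_{n-1}=f_{n-1}$, we get $|\psi_j|^2\le2\norm{\mathbf 1_{[j,n)}\psi}_+\,\phi$ for every $j$. The indicator of an interval differs from its translate by $m$ at no more than $2m$ points, so $[\mathbf 1_{[j,n)}]^2\lesssim\ell$. By \eqref{eq:tame},
\begin{equation}\label{eq:first}
\mu^2\lesssim(s+\sqrt\ell\,\mu)\,\phi.
\end{equation}

We next bound $s$. In the definition of $[\psi]^2$, expand one of the two factors $\psi_{k+m}-\psi_k$ as a telescoping sum. This gives
\[
[\psi]^2=\sum_k\langle\chi_k,\psi_{k+1}-\psi_k\rangle,\qquad
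\chi_k:=\sum_{m=1}^{n/2}\frac1{m^2}\sum_{i=1}^m(\psi_{k+i}-\psi_{k+i-m}).
\]
The sequence $\chi$ is a combination of translates of $\psi$ whose coefficients have absolute sum $\Or(\ell)$. Thus $\norm\chi_\infty\lesssim\ell\mu$ and $\norm\chi_+\lesssim\ell s$. By \eqref{eq:Lsplit}, we may substitute
\[
\psi_k-\psi_{k+1}=A_k\psi_{k+1}+(E_k-\mathbf 1_{k=n-1}I)\psi_{k+1}+f_k,
\]
and we estimate the three contributions.
\begin{enumerate}
\item[(i)] By \eqref{eq:tame}, the sequence $F_k:=\langle\chi_k,J\psi_{k+1}\rangle$ satisfies $\norm F_+\lesssim\ell\mu s$. The same holds with $J^*$ in place of $J$, and after complex conjugation. By \eqref{eq:pair}, the first term contributes $\Or(M\ell^{3/2}\mu s)$.
\item[(ii)] By \eqref{eq:E}, $\sum_k\norm{E_k}\le M^2/2$. The second term contributes $\Or(M^2\ell\mu^2)$.
\item[(iii)] The third term contributes at most $\norm\chi_+\phi\lesssim\ell s\phi$.
\end{enumerate}
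Since $s^2\lesssim[\psi]^2+\mu^2$, we obtain $s^2\lesssim M\ell^{3/2}\mu s+M^2\ell\mu^2+\ell s\phi$. The right side has degree one in $s$, and hence
\begin{equation}\label{eq:second}
s\lesssim M\ell^{3/2}\mu+\ell\phi.
\end{equation}

Inserting \eqref{eq:second} into \eqref{eq:first} gives $\mu^2\lesssim M\ell^{3/2}\mu\phi+\ell\phi^2$, so $\mu\lesssim M\ell^{3/2}\phi$. A second use of \eqref{eq:second} gives $s\lesssim M^2\ell^3\phi$.
\end{proof}

\section{Quantum algorithm for the inverse NLFT}
\label{sec:inverse}

\begin{theorem}[Quantum inverse NLFT]\label{thm:inverse}
Suppose that $(a,b)$ is $\sigma$-conditioned, and that a $1$-oracle for $U$ on $\TT_N$ is given.
\begin{enumerate}
\item[(a)] We have $\norm L,\norm{L^{-1}}\le1/\sigma$. An $\Or(1/\sigma)$-encoding of $L^{-1}$ with error $\epsilon$ can be built with $\Or(\sigma^{-1}\ell\log(\ell/(\sigma\epsilon)))$ queries.
\item[(b)] If $\norm b_{L^2}\ge\beta>0$, then the state $\bga/\norm{\bga}$ can be prepared to accuracy $\epsilon$ with
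\[
\Or\big(\beta^{-1}\sigma^{-3}\ell\log^2(\ell/(\beta\sigma\epsilon))\big)
\]
queries.
\end{enumerate}
The number of gates per query is polylogarithmic in $N$ and the reciprocals of the other parameters.
\end{theorem}

\subsection{Inverse NLFT via binary search}

Consider the $2n\times n$ matrix
\[
V:=\begin{pmatrix}T(a^*)^*\\-T(b)^*\end{pmatrix},\qquad V^*V=K.
\]
It represents multiplication by the first column of $U$, compressed to polynomials of degree less than $n$. Since $N\ge2n$, this compression can be computed on $\TT_N$ without aliasing. One query between two quantum Fourier transforms therefore gives a $1$-encoding of $V$. In particular, the singular values of $V$ lie in $[\sigma,1]$.

Write $V=QD^{1/2}L^*$. This is the QR factorization of $V$, so $Q$ has orthonormal columns $\mathbf q_0,\dots,\mathbf q_{n-1}$. Let $\Pi_m$ project onto the span of the first $m$ columns of $V$. Then $\Pi_m\mathbf q_k$ equals $\mathbf q_k$ if $k<m$, and vanishes otherwise. \cref{alg:inverse} uses these tests to find $k$ from $\mathbf q_k$. Each round treats all intervals of one dyadic length at once.

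\begin{algorithm}[htbp]
\caption{Block encoding of $L^{-1}$}\label{alg:inverse}
\raggedright
\textbf{Input:} A data register holding $\mathbf y\in\CC^n$, and an $\ell$-qubit index register in the state $\ket0$.

\textbf{Output:} $L^{-1}\mathbf y$ in the index register, up to the normalization of the encoding.

\textbf{Step 1:} Apply the encoding of $(V^+)^*$ to the data register.

\textbf{Step 2:} For $j=\ell-1,\dots,0$, let $m$ be $2^j$ plus the value of the index bits above position $j$. Apply $2\Pi_m-I$ to the data, controlled on index bit $j$, between two Hadamard gates on that bit.

\textbf{Step 3:} Apply the encoding of $V^*$ to the data register.

\textbf{Step 4:} Add the index bitwise to the data register, and project the data register onto $\ket0$.
\end{algorithm}

\begin{proof}[Proof of \cref{thm:inverse}]
The triangular matrix $D^{1/2}L^*$ has the same singular values as $V$. Its eigenvalues $D_{kk}^{1/2}$ therefore lie in $[\sigma,1]$, and the bounds on $L$ and $L^{-1}$ follow.

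Set $P_k:=\Pi_{k+1}-\Pi_k$ for $k<n-1$, and $P_{n-1}:=I-\Pi_{n-1}$. These orthogonal projections sum to $I$, and $P_kV\ket k=D_{kk}^{1/2}\mathbf q_k$ for every $k$. On a vector in the range of $P_k$, round $j$ of Step 2 leaves the data unchanged and sets bit $j$ exactly when $k\ge m$. By induction, it writes the $j$-th binary digit of $k$. Thus Step 2 maps $\mathbf v\otimes\ket0$ to $\sum_kP_k\mathbf v\otimes\ket k$, and Steps 2--4 together map $\mathbf v$ to
\[
\sum_k\big(\bra kV^*P_k\mathbf v\big)\ket k=\sum_kD_{kk}^{1/2}(\mathbf q_k^*\mathbf v)\ket k=D^{1/2}Q^*\mathbf v.
\]
Since $(V^+)^*=QD^{-1/2}L^{-1}$, the whole algorithm applies $L^{-1}$.

Let $V_m$ be $V$ with all but its first $m$ columns set to zero. The direct sum $\bigoplus_mV_m$ has a $1$-encoding with one query, and its nonzero singular values are at least $\sigma$. By \cref{lem:qsvt}(b), each round of Step 2 costs $\Or(\sigma^{-1}\log(\ell/(\sigma\epsilon)))$ queries, and so does Step 1. The normalization is $\Or(1/\sigma)$ in Step 1 and $1$ in the other steps. This proves (a).

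For (b), the vector $\bb=T(b)\ket0$ has a $1$-encoding with one query. By \cref{lem:nsyl}, we obtain an $\Or(1/\sigma)$-encoding of $a^*(0)\bga=L^{-1}\bb$, whose norm is at least $\sigma\beta$. Amplitude amplification uses this encoding $\Or(\beta^{-1}\sigma^{-2}\log(1/(\beta\sigma\epsilon)))$ times.
\end{proof}

\subsection{Application to QSP phase factors}

In QSP and generalized QSP only $b$ is prescribed. The phase factors $\psi_k,\phi_k$ are related to the inverse NLFT by $\gamma_k=e^{i\phi_k}\tan\psi_k$ \cite[Section 3]{NSYL25}. The missing entry $a$ can be supplied by a coherent version of the Weiss algorithm of \cite{ALMTW24}.

\begin{corollary}\label{cor:qsp}
Let $b$ be a polynomial of degree less than $n$, with $|b|\le1-\eta$ on $\TT$ and $\norm b_{L^2}\ge\beta>0$. Let $\bga$ correspond to the outer complement $a^*$. Given a $1$-oracle for $b$ on $\TT_N$, for a suitable $N=\poly(n/(\eta\beta\epsilon))$, one can prepare $\bga/\norm{\bga}$ to accuracy $\epsilon$ with $\beta^{-1}\poly(\eta^{-1},\log(n/(\beta\epsilon)))$ queries and gates.
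\end{corollary}

\begin{proof}
On $\TT$ we have $a^*=\sqrt{1-|b|^2}\,e^{i\tilde\rho}$, where $\tilde\rho$ is the conjugate function of $\rho=-\frac12\sum_{j\ge1}|b|^{2j}/j$. On trigonometric polynomials of degree $jn$, conjugation increases the supremum norm by a factor $\Or(\log(jn))$. Hence the truncation $\rho_d$ at $d=\Or(\eta^{-1}\log(n/(\eta\tau)))$ terms satisfies $\norm{\tilde\rho-\tilde\rho_d}_\infty\le\tau$. By \cref{lem:qsvt}(a), $\rho_d$ has an $\Or(\log(2d))$-oracle. The Taylor polynomial of $\sqrt{1-y}$ of degree $d$ similarly gives an $\Or(1)$-oracle for $\sqrt{1-|b|^2}$.

Take $N\ge2dn$. On $\TT_N$, the function $\tilde\rho_d$ is then the cyclic convolution of $\rho_d$ with the kernel $c_j=\frac2N\cot(\pi j/N)\mathbf 1_{j\text{ odd}}$, and $|c_j|\le1/w(j)$. Prepare the state proportional to $\sum_jw(j)^{-1/2}\ket j$, apply the encodings of $c_jw(j)$ and of $\rho_d(ze^{-2\pi ij/N})$, and undo the preparation. This is an $\alpha$-oracle for $\tilde\rho_d$ with $\alpha=\Or(\log N\log(2d))$.

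A polynomial of degree $\Or(\alpha+\log(1/\tau))$ approximates $e^{iy}$ on $[-\alpha,\alpha]$ to accuracy $\tau$. We thus get an $\Or(1)$-oracle for $a^*$, and then for $U$. \cref{lem:qsvt}(b) turns it into a $1$-oracle, and \cref{thm:inverse} applies with $\sigma=\sqrt\eta$.
\end{proof}

\section{Fast-forwarding the nonlinear Schr\"odinger equation}
\label{sec:nls}

\subsection{Background on the scattering transform}

We consider
\begin{equation}\label{eq:nls}
i\partial_tu+\partial_x^2u+2|u|^2u=0,\qquad u(\cdot,0)=u_0,\qquad x\in\RR,
\end{equation}
and write $\hat u(\xi):=\int u(x)e^{i\xi x}\,dx$ in this section. For some $M,\Lambda,R\ge1$, we assume
\begin{equation}\label{eq:data}
\norm{u_0}_{L^2}=1,\qquad\norm{\hat u_0}_{L^\infty}\le M,\qquad\norm{u_0'}_{L^2}\le\Lambda,\qquad\norm{xu_0}_{L^2}\le R.
\end{equation}
The first condition can be arranged by the scaling symmetry of \eqref{eq:nls}. The solution is global, and it conserves the mass and the energy $\norm{\partial_xu}_{L^2}^2-\norm u_{L^4}^4$ \cite{Caz03}. At unit mass, $\norm u_{L^4}^4\le\norm{\partial_xu}_{L^2}$. Also $|\frac d{dt}\norm{xu}_{L^2}|\le2\norm{\partial_xu}_{L^2}$. Therefore
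\begin{equation}\label{eq:growth}
\norm{\partial_xu(t)}_{L^2}\le2\Lambda,\qquad\norm{xu(t)}_{L^2}\le R_t:=R+4\Lambda|t|.
\end{equation}

For $u\in L^1(\RR)$ and $\xi\in\RR$, let $Y$ be the unitary solution of
\[
\partial_xY=Y\mathcal A,\qquad\mathcal A(x):=u(x)e^{i\xi x}J-\overline{u(x)}e^{-i\xi x}J^*,\qquad Y(-\infty)=I.
\]
The continuous NLFT is $\cU(\xi):=Y(+\infty)$, and we write its second column as $(\fb,\fa^*)^T$. The function $\fa^*$ extends holomorphically to the upper half-plane and tends to $1$ at infinity. Its zeros there correspond to solitons. We say that $u$ is \emph{soliton-free with margin $\sigma$} if $|\fa^*(\xi)|\ge\sigma>0$ for $\operatorname{Im}\xi\ge0$. This is the continuous form of the outerness hypothesis, and it allows $|\fb|$ to be as large as $\sqrt{1-\sigma^2}$.

We use two classical facts \cite{ZS72,FT87}. First, along \eqref{eq:nls},
\begin{equation}\label{eq:evolve}
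\fa^*(\xi,t)=\fa^*(\xi,0),\qquad\fb(\xi,t)=e^{-i\xi^2t}\,\fb(\xi,0).
\end{equation}
Second, for soliton-free Schwartz data, the function $\nu:=-\log|\fa^*|^2\ge0$ satisfies the trace formulas $\frac1{2\pi}\int\nu=\norm u_{L^2}^2$ and $\frac1{2\pi}\int\xi^2\nu=\norm{u'}_{L^2}^2-\norm u_{L^4}^4$. They imply
\begin{equation}\label{eq:trace}
\frac1{2\pi}\int_{-\Xi}^{\Xi}\nu(\xi)\,d\xi\ge1-\frac{\Lambda^2}{\Xi^2}\qquad\text{for all }\Xi>0.
\end{equation}
Both \eqref{eq:evolve} and \eqref{eq:trace} extend to soliton-free data satisfying \eqref{eq:data} by approximation. Indeed, convergence in $L^1$ implies uniform convergence of $\cU$ on $\RR$ and of $\fa^*$ on the closed half-plane. The approximating solutions converge in $L^1$ at time $t$ by well-posedness in $H^1$ and \eqref{eq:growth}.

\subsection{Quantum inverse scattering}

The algorithm chooses powers of two $X$, $1/h$ and $N$, and sets $n=2X/h$. We identify $\ket k$ with $h^{-1/2}$ times the indicator of $[-X+kh,-X+(k+1)h)$, so that states are unit vectors in $L^2(\RR)$. We identify $z\in\TT_N$ with the frequency $\xi\in(-\pi/h,\pi/h]$ for which $z=e^{ih\xi}$.

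\begin{theorem}[Fast-forwarding]\label{thm:nls}
Let $u_0$ satisfy \eqref{eq:data} and be soliton-free with margin $\sigma$. Let $t\in\RR$, and put $Z:=2M\Lambda R(1+|t|)/(\sigma\epsilon)$. There are $X,1/h,N\le Z^{\Or(1)}$ and a circuit, depending only on $M,\Lambda,R,\sigma,t,\epsilon$, with the following property. Given an $M$-oracle for $\hat u_0$ on the frequency grid, the circuit prepares $u(\cdot,t)$ to accuracy $\epsilon$ in $L^2(\RR)$ using
\[
M^7\sigma^{-4}\sqrt{\Lambda/\epsilon}\;\polylog Z
\]
queries and gates.
\end{theorem}

We never discretize the evolution. We only compare the discrete and continuous transforms at the times $0$ and $t$, which avoids any constant that grows exponentially in $t$. The comparison is the following lemma, proved in \cref{ssec:disc}.

\begin{lemma}[Discretization]\label{lem:disc}
Let $X,1/h,\Lambda\ge1$ and $n=2X/h$. Suppose that $\norm u_{L^2}=1$, $\norm{u'}_{L^2}\le2\Lambda$ and $\norm{(x-X)u}_{L^2}\le R'$. Define $\gamma_k:=\int_{kh}^{(k+1)h}u$ for $0\le k<n$. Let $\tau\ge C(R'X^{-1/2}+\Lambda^2X\sqrt h)$, where $C$ is a sufficiently large absolute constant. Then:
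\begin{enumerate}
\item[(a)] $|G(e^{ih\xi})-\hat u(\xi)|\le\tau$ and $\norm{U(e^{ih\xi})-\cU(\xi)}\le\tau$ for $|\xi|\le\pi/h$.
\item[(b)] $\norm{\bga}^2\le h$, and $h^{-1}\sum_k\gamma_k\mathbf 1_{[kh,(k+1)h)}$ is within $\tau$ of $u$ in $L^2(\RR)$.
\item[(c)] If $u$ is soliton-free with margin $\sigma\ge2\tau$, then $|a^*|\ge\sigma/2$ on $\cDD$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of \cref{thm:nls}]
Let $\tau:=Z^{-C_0}$, where $C_0$ is a large constant fixed at the end. Choose $X$ and then $1/h$ so that \cref{lem:disc} applies with $R'=R_t$, and choose $N\ge n/(h\tau)$. All three can be taken of size $Z^{\Or(C_0)}$. Translate the solution to the right by $X$, which multiplies $\hat u_0$ by a known phase. By \eqref{eq:growth} and \eqref{eq:evolve}, the lemma applies at both times $0$ and $t$. Denote the resulting objects by $G_0,U_0$ at time $0$, and by $\bga,U,a,b,L$ at time $t$.

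\smallskip\noindent\textit{Forward transform and evolution.}
By \cref{lem:disc}(a), $|G_0|\le2M$ on $\TT$, and the input gives a $2M$-oracle for $G_0$ with error $\tau$. \cref{thm:forward} turns it into an oracle for $U_0$. Conjugate this oracle by $\diag(e^{-i\xi^2t},1)$, which takes $\polylog Z$ gates. By \eqref{eq:evolve} and \cref{lem:disc}(a), the conjugate of $U_0$ is within $2\tau$ of $U$. By \cref{lem:disc}(c), $(a,b)$ is $\frac\sigma2$-conditioned. Hence \cref{thm:inverse}(a) gives an $\Or(1/\sigma)$-encoding of $L^{-1}$.

\smallskip\noindent\textit{The right-hand side.}
Since $\norm\bb$ is of order at most $\sqrt h$, a $1$-encoding of $\bb$ would be too weak. We therefore remove the high frequencies. Let $\Xi:=C_1\Lambda/(\sigma^2\epsilon)$, let $\mathcal J\subset\TT_N$ consist of the points with $|\xi|\le\Xi$, and define $\bb'\in\CC^n$ by $b'_k:=N^{-1}\sum_{z\in\mathcal J}b(z)z^{-k}$. A uniform superposition over $\mathcal J$, one query to $U$ and a Fourier transform encode $\bb'$ with normalization $\sqrt{|\mathcal J|/N}\lesssim\sqrt{\Xi h}$.

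To bound $\bb-\bb'$, put $\nu_h(\xi):=-\log|a^*(e^{ih\xi})|^2\ge|b(e^{ih\xi})|^2$. As $a^*$ has no zeros in $\cDD$, the mean value property gives
\[
\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\nu_h=-2\log a^*(0)=\sum_k\log(1+|\gamma_k|^2)\le h.
\]
Moreover, $|\nu_h-\nu|\le4\tau/\sigma$. By Bernstein's inequality, $|b|^2$ is $\Or(n)$-Lipschitz on $\TT$, so its Riemann sum over an arc has error $\Or(n/N)=\Or(h\tau)$. Parseval's identity on $\TT_N$ and \eqref{eq:trace} now give
\[
\norm{\bb-\bb'}^2\le\frac1N\sum_{z\notin\mathcal J}|b(z)|^2
\le h-\frac h{2\pi}\int_{-\Xi}^{\Xi}\nu_h+\Or(h\tau)
\le h\Big(\frac{\Lambda^2}{\Xi^2}+\Or\Big(\frac{\Xi\tau}\sigma\Big)\Big).
\]
For large $C_0$, it follows that $\norm{\bb-\bb'}\le2\sigma^2\epsilon\sqrt h/C_1$.

\smallskip\noindent\textit{Inverse transform.}
By \cref{lem:nsyl} and $\norm{L^{-1}}\le2/\sigma$,
\[
\norm{L^{-1}\bb'-a^*(0)\bga}\le4\sigma\epsilon\sqrt h/C_1,\qquad\text{while}\qquad\norm{a^*(0)\bga}\ge\sigma\sqrt h/4
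\]
by \cref{lem:disc}(b) and (c). With $C_1=128$, the normalization of $L^{-1}\bb'$ is within $\epsilon/4$ of $\bga/\norm{\bga}$. The latter represents $u(\cdot,t)$ to accuracy $2\tau$. Our encoding of $L^{-1}\bb'$ has normalization $\Or(\sigma^{-1}\sqrt{\Xi h})$, so the factor $\sqrt h$ cancels and $\tOr(\sigma^{-2}\sqrt\Xi)$ rounds of amplitude amplification suffice.

Multiplying the costs of the three stages, the number of queries and gates is
\[
q=M^7\sigma^{-4}\sqrt{\Lambda/\epsilon}\,(C_0\log Z)^{\Or(1)}.
\]
The discretization error $\tau$ enters at two levels, in the oracles for $G_0$ and $U$. Two applications of \cref{lem:round} bound its effect on the output by $\Or(q\tau^{1/4})$. This is at most $\epsilon/4$ once $C_0$ is a sufficiently large absolute constant.
\end{proof}

\subsection{Proof of the discretization lemma}
\label{ssec:disc}

\begin{proof}[Proof of \cref{lem:disc}]
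Let $v:=u\mathbf 1_{[0,2X)}$. By Cauchy--Schwarz, $\norm{u-v}_{L^1}\le R'\sqrt{2/X}$. Replacing $u$ by $v$ changes $\hat u$ by at most this amount. The same is true of $\cU$, by Duhamel's formula and unitarity. It therefore suffices to prove (a) for $v$. The $L^1$ norm, the supremum and the total variation of $v$ are all bounded by some $\kappa$ with $1\le\kappa\lesssim\Lambda\sqrt X$.

Suppose first that $|\xi|\le h^{-1/2}$. Let $m_k\le h\kappa$ be the integral of $|v|$ over the $k$-th cell. The continuous propagator across this cell is within $m_k^2/2$ of $I+\int\mathcal A$, and $\int\mathcal A$ is within $|\xi|hm_k$ of $A_k$. By \eqref{eq:E}, the propagator is within $|\xi|hm_k+m_k^2$ of $\Theta_k$. Errors in a product of unitaries add, so both differences in (a) are at most $\kappa\sqrt h+\kappa^2h$.

Suppose next that $|\xi|\ge h^{-1/2}$. The primitive $\mathcal P(x):=\int_{-\infty}^x\mathcal A$ satisfies $\norm{\mathcal P}\le2\kappa/|\xi|$. Integration by parts gives
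\begin{equation}\label{eq:high}
\norm{\cU(\xi)-I}=\Big\lVert Y(+\infty)\mathcal P(+\infty)-\int Y\mathcal A\mathcal P\Big\rVert\le\frac{4\kappa^2}{|\xi|}.
\end{equation}
On the discrete side, $\sum_{k\in\ZZ}|\gamma_{k+1}-\gamma_k|\le h\kappa$. For $|\xi|\le\pi/h$, all partial sums of $\sum_k\gamma_ke^{ikh\xi}$ are therefore at most $\pi\kappa/|\xi|$. Summation by parts in $U-I=\sum_k\Theta_0\cdots\Theta_{k-1}(A_k+E_k)$, together with \eqref{eq:E}, gives $\norm{U-I}\lesssim\kappa^2/|\xi|+\kappa^2h$. Thus $\hat v$, $G$, $\cU-I$ and $U-I$ are all $\Or(\kappa^2\sqrt h)$. This proves (a).

The first claim in (b) is Cauchy--Schwarz. For the second, the Poincar\'e inequality on each cell and the weighted bound on $u$ give an error of at most $2\Lambda h+R'/X$.

For (c), note that $\sigma\le1$, so $\tau\le\frac12$. Since $\fa^*$ has no zeros in the closed half-plane, it has a continuous argument on $\RR$ that vanishes at both infinities. By \eqref{eq:high} and the truncation bound, $|\fa^*-1|\le\frac12$ for $|\xi|\ge\pi/h$. The argument is thus at most $\pi/6$ in modulus at $\pm\pi/h$. Between these points, (a) shows that $a^*(e^{ih\xi})/\fa^*(\xi)$ stays within $\frac12$ of $1$. The net change of $\arg a^*$ around $\TT$ is therefore at most $2\pi/3$ in modulus, and so it is zero. Hence $a^*$ has no zeros in $\cDD$, and the bound $|a^*|\ge\sigma/2$ extends from $\TT$ to $\cDD$.
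\end{proof}

\section{Lower bounds}
\label{sec:lower}

\subsection{Classical sampling from the inverse NLFT}

Measuring the state in \cref{thm:inverse} returns $k$ with probability $|\gamma_k|^2/\norm{\bga}^2$. Classically, one such sample can require reading nearly the whole input.

\begin{theorem}\label{thm:classical}
Let $n$ be sufficiently large, and let $r$ be an integer with $\ell\le r\le\sqrt n$. There is a family of sequences $\bga\in\CC^n$, with $|a^*|\ge\frac12$ on $\cDD$ and $\norm b_{L^2}\gtrsim1/(\ell\sqrt r)$, for which the following holds. Suppose that a randomized classical algorithm queries $U$ at points of $\TT$ and receives answers with arbitrary errors of norm at most $2^{-r}$. If its output distribution is always within total variation distance $\frac1{20}$ of $|\gamma_k|^2/\norm{\bga}^2$, then it makes $\Omega(n/(r\ell))$ queries in the worst case.
\end{theorem}

When the same answers can be queried in superposition, \cref{thm:inverse} solves this task with $\tOr(\ell^2\sqrt r)$ queries. For $r=\polylog(n)$, the separation is exponential.

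\begin{proof}
Put $m:=\lfloor n/(12r)\rfloor$, $\zeta:=e^{2\pi i/m}$ and $s:=1/(10\ell)$. For $x\in\TT^m$, define
\[
\varphi(z):=\Big(\frac1{4m}\sum_{j=0}^{4m-1}z^j\Big)^{3r},\qquad b_x(z):=s\sum_{j=0}^{m-1}x_j\varphi(\zeta^{-j}z).
\]
The polynomial $\varphi$ has degree less than $n$. Its coefficients $\varphi_k$ are nonnegative and sum to $1$, so $\norm\varphi_{L^2}^2\ge1/n$. Also $|\varphi(z)|\le4^{-3r}$ for $|\arg z|\ge\pi/m$. Hence, on the arc $I_j$ of points nearest to $\zeta^j$,
\[
|b_x(z)-sx_j\varphi(\zeta^{-j}z)|\le s\delta,\qquad\delta:=2^{-5r}.
\]
In particular, $|b_x|\le2s$, and $|b_x|^2$ is independent of $x$ up to $\Or(s^2\delta)$. Let $a_x^*$ be the outer complement of $b_x$. We take $x$ uniformly at random.

\smallskip\noindent\textit{A query reveals one coordinate.}
Write $a_x^*=e^{F_x}$, where $F_x$ is holomorphic, $F_x(0)$ is real, and $\operatorname{Re}F_x=\frac12\log(1-|b_x|^2)\le0$ on $\TT$. Conjugation is bounded on $L^2$, and the exponential is $1$-Lipschitz on the left half-plane. Therefore
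\begin{equation}\label{eq:aclose}
\norm{a_x^*-a_{x'}^*}_{L^2}\lesssim\delta,\qquad\norm{a_x^*-1}_{L^2}\lesssim s\norm{b_x}_{L^2}.
\end{equation}
These polynomials have degree less than $n$, so $\norm{a_x^*-a_{x'}^*}_{L^\infty}\lesssim\sqrt n\,\delta$. A query in $I_j$ can thus be answered to accuracy $2^{-r}$ from $x_j$ alone.

\smallskip\noindent\textit{The sequence is close to $\bb$.}
Let $\varrho:=b/a^*$ and $F:=T(\varrho)T(\varrho)^*$, so that $\norm F\le5s^2$. Write the Cholesky factorization of $I+F$ as $(I+\Delta)(I+\Delta)^*$. Then $\Delta+\Delta^*=F-\Delta\Delta^*$. The strictly lower part of a matrix is a sum of $\ell$ terms, one for each dyadic scale, each a direct sum of submatrices. It follows that
\[
\norm\Delta\le(\ell+1)(\norm F+\norm\Delta^2).
\]
Since $4(\ell+1)^2\norm F<1$, continuity along $\theta F$, $0\le\theta\le1$, gives $\norm\Delta\le2(\ell+1)\norm F$. The unit triangular factor $L'$ of $I+F$ is therefore $I+\Or(1/\ell)$.

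As $K=T(a^*)(I+F)T(a^*)^*$, we have $L=T(a^*)L'/a^*(0)$. By \cref{lem:nsyl}, $L'\bga$ consists of the first $n$ coefficients of $\varrho$. By \eqref{eq:aclose}, $\norm{\varrho-b}_{L^2}\lesssim s^2\norm\bb$. Hence $\norm{\bga-\bb}=o(\norm\bb)$, uniformly in $x$.

\smallskip\noindent\textit{A correct sampler finds large Fourier coefficients.}
Let $Y_k:=m^{-1}|\sum_jx_j\zeta^{-jk}|^2$. Then $|b_k|^2=s^2m\varphi_k^2Y_k$. Since $\norm\bb^2$ is within $\Or(s^2\delta)$ of its mean, it equals $(1+o(1))s^2m\norm\varphi_{L^2}^2$ for every $x$. This proves the stated lower bound on $\norm b_{L^2}$.

All $Y_k$ have the same law, with $\EE Y_k^2=2-1/m$ and $\EE Y_k^3\le6$. From $y\min\{y,6\}\ge y^2-y^3/24$ we get
\[
\EE\sum_k\frac{|b_k|^2}{\norm\bb^2}\min\{Y_k,6\}\ge\frac74-o(1).
\]
The output $k$ of a correct algorithm therefore satisfies $\EE Y_k\ge\frac74-\frac6{20}-o(1)>1.4$.

Now suppose that the algorithm makes at most $q$ queries, and let $\mathcal I$ be the set of revealed coordinates. Given these coordinates and the random choices of the algorithm, the others are still independent and uniform. So its output satisfies
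\[
\EE Y_k\le1+\frac1m\EE\max_{k'\in\ZZ_m}\Big|\sum_{j\in\mathcal I}x_j\zeta^{-jk'}\Big|^2\le1+\Or\Big(\frac{q\log m}m\Big).
\]
The last step uses Azuma's inequality for each $k'$, in the order in which coordinates are revealed, and a union bound. Hence $q\gtrsim m/\log m$.
\end{proof}

\subsection{Solitons prevent fast-forwarding}

The next result shows that, for block-encoded input, the hypothesis of \cref{thm:nls} cannot be weakened to a lower bound on $|\fa^*|$ along the real line.

\begin{theorem}\label{thm:soliton}
Let $t\ge10$. Suppose that a circuit, given any $2\pi$-oracle for $\hat u_0$, prepares $u(\cdot,t)$ to accuracy $\frac14$ for all $u_0$ that satisfy \eqref{eq:data} with $M=2\pi$ and $\Lambda=R=2$, and have $|\fa^*|=1$ on $\RR$. Then it makes $\Omega(t)$ queries.
\end{theorem}

\begin{proof}
For $0\le v\le1$, the reflectionless one-soliton solution
\[
u^v(x,t)=\tfrac12e^{i(vx-v^2t+t/4)}\operatorname{sech}\big(\tfrac12(x-2vt)\big)
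\]
has admissible initial data, with Fourier transform $\pi\operatorname{sech}(\pi(\xi+v))$. As its oracle, take the rotation of one ancilla qubit whose cosine is $\frac12\operatorname{sech}(\pi(\xi+v))$. The oracles for $v=0$ and $v=10/t$ differ by $\Or(1/t)$ in norm. By the hybrid argument \cite{BBBV97}, the two outputs of a circuit with $q$ queries differ by $\Or(q/t)$. At time $t$ the two solitons are a distance $20$ apart, so their overlap is at most $10/\sinh10<\frac12$ and their $L^2$ distance exceeds $1$. Thus $q\gtrsim t$.
\end{proof}

\appendix

\section{A helper lemma on approximate encodings}
\label{sec:helper}

\begin{lemma}\label{lem:round}
Let $O$ be a $1$-encoding of $B_0$, and let $B_1$ be a contraction with $\norm{B_0-B_1}\le\tau$. Then there is a $1$-encoding $O'$ of $B_1$ with $\norm{O-O'}\lesssim\sqrt\tau$.
\end{lemma}

\begin{proof}
We may assume that $\tau$ is small. Write $O=(O_0\ \ O_\perp)$, where $O_0$ is the restriction to the ancilla state $\ket0$. By the polar decomposition, there is an isometry $Y$ such that
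\[
O_0=\begin{pmatrix}B_0\\Y(I-B_0^*B_0)^{1/2}\end{pmatrix}.
\]
Replacing $B_0$ by $B_1$ in this formula gives an isometry $O_1$. Since $\norm{P^{1/2}-P'^{1/2}}\le\norm{P-P'}^{1/2}$ for positive semidefinite matrices, $\norm{O_0-O_1}\le\tau+\sqrt{2\tau}$. As $O_0^*O_\perp=0$, the matrix $(I-O_1O_1^*)O_\perp$ is within $\Or(\sqrt\tau)$ of the isometry $O_\perp$. The same is then true of its polar factor $O_\perp'$, whose range is orthogonal to that of $O_1$. Take $O'=(O_1\ \ O_\perp')$.
\end{proof}

\end{document}
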